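# Sharp convergence rates for the estimator of an increasing odds rate distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Lando, Arab and Oliveira introduced an estimator of a distribution function with increasing odds rate (IOR) and proved its strong uniform consistency. We determine the size of its error on the whole half-line, assuming only the IOR property. The uniform error obeys a law of the iterated logarithm whose constant never exceeds that of the empirical distribution function, and we characterise when it is strictly smaller. We also obtain a deviation inequality which is uniform over the IOR class. Its Gaussian exponent may be taken arbitrarily close to the optimal value 2, and it contains a polynomial term which cannot be removed. The limit process is identified for every IOR distribution. Finally, we give almost sure rates for the odds rate and density estimators, and show that the latter is minimax rate optimal in $L^1$.

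**Keywords:** greatest convex minorant, heavy tails, law of the iterated logarithm, minimax rate, odds

## 1. Introduction

A shape-constrained estimator of a cumulative distribution function (CDF) $F$ has to compete with the empirical CDF $\mathbb F_n$, whose accuracy is known precisely. For continuous $F$, the uniform error of $\mathbb F_n$ exceeds $t$ with probability at most $2e^{-2nt^2}$ (Massart, 1990). Multiplied by $\sqrt{n/(2\log\log n)}$, this error has upper limit $1/2$ almost surely (Chung, 1949). Moreover, $\sqrt n(\mathbb F_n-F)$ converges to a time-changed Brownian bridge. Consistency alone does not tell us whether a constrained estimator retains these properties.

For lifetime data, the usual constraint is an increasing hazard rate (IHR), which excludes heavy tails. Lando, Arab and Oliveira (2022) work instead with the larger family of distributions having an *increasing odds rate* (IOR). Using a total time on test transform of the type studied by Barlow and van Zwet (1969), they construct estimators $\widetilde\lambda_n$, $\widetilde{\mathbb F}_n$ and $\widetilde f_n$ of the odds rate (OR), the CDF and the probability density function (PDF). Their main result, Theorem 2, concerns the strong uniform consistency of these estimators and gives no rates.

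More is known in related problems. For a concave CDF, the inequality of Marshall (1970) shows that the least concave majorant of $\mathbb F_n$ is uniformly at least as accurate as $\mathbb F_n$. Kiefer and Wolfowitz (1976) prove the asymptotic equivalence of the two under curvature conditions. Carolan (2002) and Beare and Fang (2017) find the limit process when $F$ has affine pieces, and Benjrada, Durot and Lando (2026) extend this to data with measurement error. In the IHR case, Wang (1986) proves asymptotic equivalence on compact intervals, under further restrictions on $F$.

As for monotone rates, pointwise limit laws go back to Prakasa Rao (1970). Global errors, for smooth and strictly monotone functions on a compact interval, are treated by Durot (2007) and Durot, Kulikov and Lopuhaä (2012). Westling and Carone (2020) allow a data-dependent transformation of the domain, as in $\widetilde\lambda_n$, and obtain rates in probability and pointwise limit laws. These results do not describe $\widetilde{\mathbb F}_n$ on the half-line. This estimator is a nonlinear function of the slopes of a convex minorant, taken on a random scale whose length may have infinite mean. In fact, we shall see that it does not satisfy Marshall's inequality with any constant.

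After recalling the construction in Section 2, we establish in Section 3 the counterparts of the three properties of $\mathbb F_n$ listed above, for every IOR distribution (Theorem 6). In particular, the constant in the law of the iterated logarithm is at most $1/2$. It is strictly smaller exactly when the OR is constant near the median without being constant on the whole support. The sharp constants come from an inequality for linear interpolants, Lemma 4. In Section 4 we obtain rates for $\widetilde\lambda_n$ and $\widetilde f_n$, together with a matching minimax bound. Section 5 gives a consequence for testing.

## 2. The IOR estimator

The words "increasing" and "decreasing" are used in the weak sense. We write $\|\cdot\|$ for the supremum norm and $g_{cx}$ for the greatest convex minorant (GCM) of $g$. The letters $C,c$ denote positive absolute constants, which may change from line to line.

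Let $\mathcal F_{IOR}$ be the class of absolutely continuous CDFs $F$, supported in $[0,\infty)$, whose odds function $\Lambda=F/(1-F)$ is convex. The OR $\lambda$ is the right derivative of $\Lambda$, and the PDF is $f=\lambda(1-F)^2$. The CDF $L(x)=x/(1+x)$ has $\lambda=1$ on $[0,\infty)$.

Put $Q=F^{-1}$ and $\ell=\lambda\circ Q$. The function $\ell$ is positive, finite and increasing on $(0,1)$, and
$$Q(u)=Q(0+)+\int_0^u\frac{dv}{\ell(v)(1-v)^2}.$$
A maximal open subinterval of $(0,1)$ on which $\ell$ is constant will be called a *flat* of $F$.

Given an ordered sample $X_{(1)}<\dots<X_{(n)}$, with $X_{(0)}=0$, let
$$Z_n(x)=\int_0^x(1-\mathbb F_n(y))^2\,dy,\qquad z_k=Z_n(X_{(k)}).$$
Let $T_n$ be the piecewise linear function through the points $(z_k,k/n)$, $0\le k\le n$. For $0<x<X_{(n)}$, the estimator $\widetilde\lambda_n(x)$ is the right derivative of $(T_n)_{cx}$ at $Z_n(x)$, and
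$$\widetilde\Lambda_n(x)=\int_0^x\widetilde\lambda_n(y)\,dy,\qquad \widetilde{\mathbb F}_n=L\circ\widetilde\Lambda_n,\qquad \widetilde f_n=\widetilde\lambda_n(1-\widetilde{\mathbb F}_n)^2 .$$
These functions vanish for $x\le0$. For $x\ge X_{(n)}$ we set $\widetilde\lambda_n=\infty$, $\widetilde{\mathbb F}_n=1$ and $\widetilde f_n=0$. Since the inverse of $(T_n)_{cx}$ is the least concave majorant of $T_n^{-1}$, these are the estimators of Lando et al. (2022). We also write
$$\phi_k=(T_n)_{cx}(z_k),\qquad g_k=\frac kn-\phi_k\ge0 .$$

To treat all IOR distributions together, take $X_i=Q(U_i)$ with $U_i$ independent and uniform on $(0,1)$, and put $U_{(0)}=0$. Let $\mathbb U_n$ denote both the empirical CDF and the empirical measure of the $U_i$, and define
$$e_n(u)=\mathbb U_n(u)-u,\qquad \rho_n(u)=\frac{1-\mathbb U_n(u)}{1-u},\qquad V_n=\int_0^1(\rho_n-1)^2 .$$
Then $\mathbb F_n-F=e_n\circ F$, and a change of variables gives
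$$z_k=Q(0+)+\int_0^{U_{(k)}}\frac{\rho_n^2}{\ell},\qquad k\ge1. \tag{1}$$
Put $a_k=\int_0^{U_{(k)}}\rho_n^2$ and $m_k=k/n-a_k$. As $\ell$ is increasing and $Q(0+)\ge0$, (1) shows that *the points $(z_k,a_k)$, $0\le k\le n$, lie on a convex curve*. The perturbation $m_k$ does not depend on $F$. Since $\rho_n(u)-1=-e_n(u)/(1-u)$, it equals
$$m_k=\mathcal We_n(U_{(k)})-\int_0^{U_{(k)}}(\rho_n-1)^2,\qquad\text{where}\quad \mathcal W\beta(u)=\beta(u)+2\int_0^u\frac{\beta(v)}{1-v}\,dv. \tag{2}$$

This suggests the norm
$$\|\beta\|_*=\|\beta\|+\int_0^1\frac{|\beta(u)|}{1-u}\,du,$$
for which $\|\mathcal W\beta\|\le2\|\beta\|_*$. Let $E$ be the separable Banach space of continuous functions on $[0,1]$ with $\beta(0)=\beta(1)=0$ and $\|\beta\|_*<\infty$. The Brownian bridge $B$ is a Gaussian element of $E$. The unit ball of its Cameron–Martin space is
$$\mathcal K=\Big\{\beta\text{ absolutely continuous}:\ \beta(0)=\beta(1)=0,\ \int_0^1\beta'^2\le1\Big\}.$$
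This set is compact in $E$, by the Arzelà–Ascoli theorem and the bound $|\beta(u)|\le\sqrt{1-u}$.

We need the following facts on the uniform empirical process.

**Lemma 1.**

1. *On a suitable probability space there are Brownian bridges $B_n$ with $\mathbb E\|\sqrt n e_n-B_n\|_*^2\le C\log^4(en)/n$. In particular, $\mathbb E\|e_n\|_*\le C/\sqrt n$.*
2. *For $0<t\le1$, we have $P(V_n>t)\le C/(nt)+C\log^2(en)/(nt)^2$.*
3. *Almost surely, for all large $n$, we have $V_n\le C\log^4n/n$ and, for all intervals $I\subset[0,1]$,*
$$\big|\mathbb U_n(I)-|I|\big|\le C\Big(\sqrt{|I|\log n/n}+\log n/n\Big).$$

*Proof.* Komlós, Major and Tusnády (1975) construct $B_n$ such that
$$P\big(\|\sqrt ne_n-B_n\|>(C\log n+x)/\sqrt n\big)\le Ce^{-cx},\qquad x>0.$$
Split the integral in $\|\sqrt ne_n-B_n\|_*$ at $1-1/n$. The first piece is at most $\|\sqrt ne_n-B_n\|\log n$. By Minkowski's inequality, the second has $L^2(P)$ norm at most $\int_{1-1/n}^12(1-u)^{-1/2}du=4/\sqrt n$. This proves part 1.

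For part 2, we may assume $nt\ge2$. Let $\delta=1/(n^2t)\le t/4$. Outside an event of probability at most $n\delta=1/(nt)$, we have $U_{(n)}\le1-\delta$. Then $V_n=\delta+V'$, where $V'=\int_0^{1-\delta}(\rho_n-1)^2$. With $y=n(1-u)$, the binomial fourth moment gives $\mathbb E(\rho_n(u)-1)^4\le3y^{-2}+y^{-3}$. Minkowski's inequality yields
$$(\mathbb EV'^2)^{1/2}\le\frac{4\log n+2\sqrt{nt}}{n},$$
and Markov's inequality, applied to $V'^2$, bounds $P(V'>t/2)$ as required.

In part 3, the bound for intervals with endpoints in $\{j/n\}$ follows from Bernstein's inequality, a union bound and the Borel–Cantelli lemma. Any other interval lies between two such intervals whose lengths differ by at most $2/n$. Next, $\delta_n=1/(n\log^2n)$ is decreasing and summable, so $U_{(n)}\le1-\delta_n$ eventually. Hence
$$V_n\le\delta_n+C\int_{\delta_n}^1\Big(\frac{\log n}{ns}+\frac{\log^2n}{n^2s^2}\Big)ds\le \frac{C\log^4n}n.\qquad\square$$

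## 3. Convergence of the CDF estimator

### 3.1. Finite-sample properties

The first lemma shows that the gaps $g_k$ control the distance between $\widetilde{\mathbb F}_n$ and $\mathbb F_n$, even in the right tail, where the odds are unbounded.

**Lemma 2.** *For every sample, $\|\widetilde{\mathbb F}_n-\mathbb F_n\|\le\max_jg_j+1/n$. Moreover, for $k<n$,*
$$\sup_{x\ge X_{(k)}}|\widetilde{\mathbb F}_n(x)-\mathbb F_n(x)|\le\Big|\widetilde{\mathbb F}_n(X_{(k)})-\frac kn\Big|+3\max_{j\ge k}g_j+\frac2n .$$

*Proof.* Both estimators equal 1 for $x\ge X_{(n)}$. On $[0,X_{(n)})$, put $\Phi=(T_n)_{cx}\circ Z_n$, $D=\widetilde{\mathbb F}_n-\Phi$ and $G=\mathbb F_n-\Phi$. Between observations,
$$D'=\widetilde\lambda_n\big[(1-\widetilde{\mathbb F}_n)^2-(1-\mathbb F_n)^2\big]=\widetilde\lambda_n\,(2-\widetilde{\mathbb F}_n-\mathbb F_n)\,(G-D).$$
The function $D$ is continuous and the coefficient of $G-D$ is nonnegative. Solving this linear equation shows that $D(x)$ is a weighted average of $D(X_{(k)})$ and the values of $G$ on $[X_{(k)},x]$.

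On $[X_{(j)},X_{(j+1)})$ we have $-1/n\le G\le g_j$. Taking $k=0$, both $D$ and $G$ lie in $[-1/n,\max_jg_j]$, which gives the first claim. The second follows from $|D-G|\le|D|+|G|$ and $|D(X_{(k)})|\le|\widetilde{\mathbb F}_n(X_{(k)})-k/n|+g_k$. $\square$

For $\{0,n\}\subset J\subset\{0,\dots,n\}$ and $y\in\mathbb R^{n+1}$, let $(I_Jy)_k$ be the value at $z_k$ of the linear interpolant of the points $(z_j,y_j)$, $j\in J$. The next lemma integrates the familiar fact that isotonic regression acts locally by averaging over blocks (Meyer and Woodroofe, 2000). Yang and Barber (2019) give related contraction properties.

**Lemma 3.** *The vector $\phi-a$ is a convex combination of vectors $I_Jm$, where each set $J$ involved satisfies $\|I_Ja-a\|\le2\|m\|$.*

*Proof.* For $\tau\in[0,1]$, let $\phi(\tau)$ be the vector of values of the GCM of the points $(z_k,a_k+\tau m_k)$. Then $\phi(1)=\phi$ and, by convexity, $\phi(0)=a$.

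For each $\tau$ we have $\phi(\tau)=I_J(a+\tau m)$ for some $J$. For fixed $J$, this equality holds precisely when $I_J(a+\tau m)$ is convex and does not exceed $a+\tau m$. These are linear inequalities in $\tau$, so they define a closed interval. Hence there are $0=\tau_0<\dots<\tau_N=1$ and sets $J_i$ with $\phi(\tau)=I_{J_i}(a+\tau m)$ on $[\tau_{i-1},\tau_i]$. Summing the increments gives
$$\phi-a=\sum_i(\tau_i-\tau_{i-1})I_{J_i}m.$$
The partial sums give $\|\phi(\tau_i)-a\|\le\|m\|$. Since $I_{J_i}a=\phi(\tau_i)-\tau_iI_{J_i}m$, the last claim follows. $\square$

### 3.2. The limit map

For $W\in C[0,1]$ and an open set $O\subset(0,1)$, let $P_OW$ be obtained by replacing $W$ with its chord on each component of $O$. If $\omega$ is a concave modulus of continuity of $W$, then $P_OW$ has modulus $\omega$ on each component, and therefore modulus $3\omega$ on $[0,1]$. Thus the family of all the $P_OW$ is equicontinuous.

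Let $\mathcal M_FW$ be obtained by replacing $W$, on the closure of each flat of $F$, with the GCM of its restriction to that interval. This is the type of operator found by Carolan (2002) and Beare and Fang (2017). It is 1-Lipschitz for $\|\cdot\|$, and $\mathcal M_FW=P_OW$ with $O=\{\mathcal M_FW<W\}$.

Finally, define
$$\mathcal RY(p)=Y(p)-2(1-p)^2\int_0^p\frac{Y(u)}{(1-u)^3}\,du\quad(p<1),\qquad \mathcal RY(1)=0.$$
The kernel has mass $1-(1-p)^2$ and concentrates at 1 as $p\to1$, so $\mathcal R$ is a bounded operator on $C[0,1]$. It is injective by Gronwall's inequality, and Fubini's theorem gives $\mathcal R\mathcal W\beta=\beta$ for $\beta\in E$. If $Y$ is absolutely continuous and $Y(0)=0$, then
$$\mathcal RY(p)=(1-p)^2\int_0^p\frac{Y'(u)}{(1-u)^2}\,du. \tag{3}$$
The error of $\widetilde{\mathbb F}_n$ will be described by the Lipschitz map
$$\Psi_F=\mathcal R\,\mathcal M_F\,\mathcal W:\ E\longrightarrow C[0,1].$$

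Every $\beta\in\mathcal K$ satisfies $|\beta(p)|\le\sqrt{p(1-p)}$. The operator $\mathcal W$ increases the $L^2$ norm of the derivative, so a projection argument does not extend this bound to $\Psi_F\beta$. Nevertheless, the bound holds.

**Lemma 4.** *For every $\beta\in\mathcal K$, every open $O\subset(0,1)$ and every $p\in(0,1)$,*
$$|\mathcal RP_O\mathcal W\beta(p)|\le\sqrt{p(1-p)} .$$
*For $p=1/2$, equality requires that $O=(0,1)$ or $O\cap(0,1/2]=\emptyset$.*

*Proof.* We use the variable $s=1-u$. Put $q=1-p$, $\bar\beta(s)=\beta(1-s)$, $\bar O=1-O$, and
$$\mu_q(s)=\Big(q-\frac{q^2}s\Big)_+,\qquad \mu=P_{\bar O}\,\mu_q .$$
The kernel in (3) is $\mu_q'(s)$. On derivatives, $P_O$ acts by averaging over the components of $O$, which is a symmetric operation. Set $\chi(s)=\int_s^1\mu'(v)v^{-1}dv$. Since $\mu'$ is bounded, $\chi(s)=O(\log(1/s))$, and Fubini's theorem gives
$$\mathcal RP_O\mathcal W\beta(p)=\int_0^1\mu'\Big(-\bar\beta'+\frac{2\bar\beta}s\Big)ds=\int_0^1\bar\beta'\,(2\chi-\mu')\,ds .$$
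Integration by parts yields
$$\int_0^1\chi=\mu(1),\qquad \int_0^1\chi^2=2\int_0^1\chi\mu'=\mu(1)^2+\int_0^1\frac{\mu^2}{s^2}\,ds .$$
Since $\int_0^1\bar\beta'=0$, we may subtract from $2\chi-\mu'$ its mean $\mu(1)$. The Cauchy–Schwarz inequality then gives
$$|\mathcal RP_O\mathcal W\beta(p)|^2\le\mathcal E(\mu):=\int_0^1\Big(\mu'^2+\frac{2\mu^2}{s^2}\Big)ds+\mu(1)^2 .$$
It remains to bound $\mathcal E(\mu)$. For $d\in[q,1]$ and $y=q/d$, direct integration gives
$$\int_d^1\Big(\mu_q'^2+\frac{2\mu_q^2}{s^2}\Big)ds+\mu_q(1)^2=qy\big(1+(1-y)^2\big)-q^2. \tag{4}$$
In particular, $\mathcal E(\mu_q)=q(1-q)$.

On $[q,1]$, the function $\mu_q$ is nonnegative and strictly concave. Replacing it by a chord there strictly decreases both integrals in $\mathcal E$. On $[0,q]$ it vanishes, and chords have no effect. Hence, if $q\notin\bar O$, then $\mathcal E(\mu)\le q(1-q)$, with equality only if $\bar O\cap[q,1)=\emptyset$.

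Suppose now that $q$ belongs to a component $(td,d)$ of $\bar O$, so that $0\le t<y=q/d<1$. On this component, $\mu$ grows linearly from $0$ to $q(1-y)$. Substituting $s=d(t+(1-t)x)$, its contribution to $\mathcal E(\mu)$ is $qy(1-y)^2H(t)$, where
$$H(t)=\frac1{1-t}+2\int_0^1\frac{(1-t)\,x^2}{(x+t(1-x))^2}\,dx .$$
By (4),
$$\mathcal E(\mu)\le\mathcal E_t:=qy(1-y)^2H(t)+qy\big(1+(1-y)^2\big)-q^2 .$$
A product of nonnegative, decreasing, convex functions is convex. Thus $H$, and hence $\mathcal E_t$, is strictly convex in $t\in[0,y]$.

At $t=y$, we have $\mathcal E_y=\mathcal E(P_{(q,d)}\mu_q)<q(1-q)$ by the first case. At $t=0$, we have $H(0)=3$, so
$$\mathcal E_0=qy\big(1+4(1-y)^2\big)-q^2=q(1-q)-q(1-y)(1-2y)^2 .$$
Therefore $\mathcal E(\mu)\le q(1-q)$, with equality only if $t=0$ and $d=2q$. For $q=1/2$, this means $O=(0,1)$. $\square$

We can now linearise the estimator. The following statement is deterministic.

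**Lemma 5.** *Consider samples of distinct points of $(0,1)$, along a sequence of sizes $n\to\infty$. Suppose that $b_n\to\infty$, $b_nV_n\to0$ and $\|b_ne_n-\beta\|_*\to0$ for some $\beta\in E$.*

1. *For every $F\in\mathcal F_{IOR}$, $\ \|b_n(\widetilde{\mathbb F}_n-F)-(\Psi_F\beta)\circ F\|\to0$.*
2. *If $\beta\in R\mathcal K$ for some $R>0$, then $\limsup_n b_n\sup_{F\in\mathcal F_{IOR}}\|\widetilde{\mathbb F}_n-F\|\le R/2$.*

*Proof.* Since $e_n$ has jumps of size $1/n$ and $\beta$ is continuous, $b_n/n\to0$. Put $W=\mathcal W\beta$. By (2), uniformly in $k$,
$$U_{(k)}=\tfrac kn+o(1),\qquad a_k=\tfrac kn+o(1),\qquad b_nm_k=W(\tfrac kn)+o(1).$$
It suffices to prove that every subsequence has a further subsequence along which the claims hold. In Steps 1 and 2, $F$ is allowed to depend on $n$.

*Step 1: the gaps.* Let $J$ be a set occurring in Lemma 3, and let $W_J$ be the linear interpolant of $W$ at the points $j/n$, $j\in J$. Take consecutive elements $j<l$ of $J$ and $j\le k\le l$, and write $z_k=(1-\vartheta)z_j+\vartheta z_l$. Since $\|I_Ja-a\|\le2\|m\|$, the point $p=((1-\vartheta)j+\vartheta l)/n$ satisfies $|p-k/n|\le4\|m\|\to0$. By equicontinuity, uniformly in $J$ and $k$,
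$$b_n(I_Jm)_k=W_J(p)+o(1)=W_J(k/n)+o(1).$$
Lemma 3 now gives $b_n(\phi_k-a_k)=Y_n(k/n)+o(1)$, where $Y_n$ is a convex combination of interpolants of $W$. By the Arzelà–Ascoli theorem, we may assume that $Y_n\to Y$ uniformly. Put $\Gamma=W-Y$. Since $g_k=m_k-(\phi_k-a_k)$,
$$\max_k|b_ng_k-\Gamma(k/n)|\to0,\qquad \Gamma\ge0,\qquad\Gamma(0)=\Gamma(1)=0. \tag{5}$$

*Step 2: the CDF.* Fix $\varepsilon\in(0,1)$, and let $s_k=1-k/n$ and $k_\varepsilon=\lfloor n(1-\varepsilon)\rfloor$. Summation by parts gives, uniformly for $1\le k\le k_\varepsilon$,
$$1+\widetilde\Lambda_n(X_{(k)})=1+\sum_{j=1}^k\frac{\phi_j-\phi_{j-1}}{s_{j-1}^2}=\frac1{s_k}-\frac{g_k}{s_{k-1}^2}+\sum_{j=1}^{k-1}g_j\Big(\frac1{s_j^2}-\frac1{s_{j-1}^2}\Big)+O\Big(\frac1n\Big).$$
By (5), the right-hand side equals $s_k^{-1}-b_n^{-1}s_k^{-2}\big(\mathcal R\Gamma(k/n)+o(1)\big)$. Taking reciprocals,
$$b_n\big(\widetilde{\mathbb F}_n(X_{(k)})-k/n\big)=-\mathcal R\Gamma(k/n)+o(1).$$
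As $\widetilde{\mathbb F}_n$ is increasing, $b_n/n\to0$ and $\|\mathbb F_n-F\|\to0$, it follows that $b_n(\widetilde{\mathbb F}_n-\mathbb F_n)+(\mathcal R\Gamma)\circ F\to0$ uniformly on $[0,X_{(k_\varepsilon)}]$.

On the remaining half-line, Lemma 2 bounds the upper limit of the supremum norm of this expression by
$$2\max_{[1-\varepsilon,1]}|\mathcal R\Gamma|+3\max_{[1-\varepsilon,1]}\Gamma,$$
which tends to 0 with $\varepsilon$. Since $\beta-\mathcal R\Gamma=\mathcal RY$, we conclude that
$$\|b_n(\widetilde{\mathbb F}_n-F)-(\mathcal RY)\circ F\|\to0. \tag{6}$$
If $\beta\in R\mathcal K$, Lemma 4 gives $\|\mathcal RY_n\|\le R/2$, and so $\|\mathcal RY\|\le R/2$. As the sequence of distributions was arbitrary, part 2 follows.

*Step 3: identification of $Y$ for fixed $F$.* Let $k/n$ range over a compact subinterval of a flat. For large $n$, (1) shows that $a_k$ is an increasing affine function of $z_k$. Hence $b_n(\phi_k-a_k)$ is a convex function of $a_k$. In the limit, $Y$ is convex on every flat.

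Next, let $k/n$ range over a compact interval contained in $\{\Gamma>0\}$. For large $n$ we have $g_k>0$ there, so $\phi_k$ is an affine function of $z_k$. Also $\phi_k=k/n+o(1)$. Since $\rho_n\to1$ uniformly on compact subsets of $[0,1)$, (1) gives
$$z_k-z_j=\int_{j/n}^{k/n}\frac{du}{\ell(u)}+o(1)$$
for $j,k$ in this range. Passing to the limit in the ratios of increments, the primitive of $1/\ell$ is affine on the interval. Thus each component of $\{\Gamma>0\}$ lies in a flat. On such a component, $\phi_k-a_k$ is then locally an affine function of $a_k$, so $Y$ is affine.

We have shown that $Y=W$ outside the flats. On the closure of each flat, $Y$ is a convex minorant of $W$ that coincides with a chord of $W$ wherever $Y<W$. Hence $Y=\mathcal M_FW$, and (6) proves part 1. $\square$

### 3.3. Rates and limit distribution

We use two further known results.

- **James (1975), extending Finkelstein (1971).** Let $b_n=\sqrt{n/(2\log\log n)}$. Almost surely, $(b_ne_n)$ is relatively compact, with set of limit points $\mathcal K$, for the norm $\sup_u|\beta(u)|/(u(1-u))^{1/4}$. The same is therefore true for the weaker norm $\|\cdot\|_*$.
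- **Borell (1975).** If $M$ is a median of $\|B\|_*$ and $d_*$ denotes distance in $\|\cdot\|_*$, then $P(d_*(B,x\mathcal K)>M)\le e^{-x^2/2}$ for all $x>0$.

**Theorem 6.** *Let $F\in\mathcal F_{IOR}$.*

1. *Let $b_n=\sqrt{n/(2\log\log n)}$. Almost surely, $b_n(\widetilde{\mathbb F}_n-F)$ is relatively compact for the uniform norm on $[0,\infty)$. Its limit points are the functions $(\Psi_F\beta)\circ F$, $\beta\in\mathcal K$, all of which are bounded in absolute value by $\sqrt{F(1-F)}$. Moreover,*
$$\limsup_{n\to\infty}b_n\|\widetilde{\mathbb F}_n-F\|=\kappa_F:=\max_{\beta\in\mathcal K}\|\Psi_F\beta\|\in\Big[\frac1e,\frac12\Big]\quad\text{almost surely.}$$
*We have $\kappa_F<1/2$ if and only if $\lambda$ is constant in a neighbourhood of the median, but not on the whole interval $\{0<F<1\}$.*

2. *For every $\gamma\in(0,2)$ there is a constant $C_\gamma$, independent of $F$, such that*
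$$P\big(\|\widetilde{\mathbb F}_n-F\|>t\big)\le C_\gamma\Big(e^{-\gamma nt^2}+\frac1{nt}\Big)\qquad\text{for all }n\ge1,\ t>0. \tag{7}$$
*No such inequality holds with $\gamma>2$. For $F=L$, the probability is at least $c/(nt)$ whenever $n^{-1/2}\le t\le1/4$.*

3. *The process $\sqrt n(\widetilde{\mathbb F}_n-F)$ converges weakly in $\ell^\infty[0,\infty)$ to $(\Psi_FB)\circ F$. Furthermore, $\sqrt n\|\widetilde{\mathbb F}_n-\mathbb F_n\|$ converges in distribution to $\|\Psi_FB-B\|$. This limit is zero if $\lambda$ is strictly increasing on $\{0<F<1\}$, and is almost surely positive otherwise.*

*Proof. Part 1.* By Lemma 1, $b_nV_n\to0$ almost surely. James's theorem and Lemma 5 then give relative compactness, the limit set and the value $\kappa_F$. The maximum is attained because $\mathcal K$ is compact and $\Psi_F$ is continuous. Lemma 4 gives the pointwise bound and $\kappa_F\le1/2$.

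Consider the two elements of $\mathcal K$
$$\beta_0(u)=-(1-u)\log(1-u),\qquad\beta_1(u)=\min(u,1-u).$$
The derivative $(\mathcal W\beta_0)'(u)=1-\log(1-u)$ is increasing. Hence $\Psi_F\beta_0=\beta_0$ and $\kappa_F\ge\|\beta_0\|=1/e$.

If $(0,1)$ is a flat, the GCM of the concave function $-\mathcal W\beta_0$ is its chord $-2u$. By (3), $\Psi_F(-\beta_0)(p)=-2p(1-p)$, so $\kappa_F=1/2$.

The derivative of $\mathcal W\beta_1$ equals $(1+u)/(1-u)$ on $(0,1/2)$ and $1$ on $(1/2,1)$. If no flat contains $1/2$, then $\mathcal W\beta_1$ is convex on every flat. Hence $\Psi_F\beta_1=\beta_1$, and again $\kappa_F=1/2$.

Finally, let $1/2$ belong to a flat other than $(0,1)$, and suppose that $\|\Psi_F\beta\|=1/2$ for some $\beta\in\mathcal K$. By Lemma 4, this norm is attained at $p=1/2$, and $\mathcal M_F\mathcal W\beta=\mathcal W\beta$ on $[0,1/2]$. Therefore $|\beta(1/2)|=1/2$. Since $\beta(1/2)=\frac12\int_0^1\beta'\beta_1'$, this forces $\beta=\pm\beta_1$. Both signs are impossible:

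- the function $-\mathcal W\beta_1$ is strictly concave to the left of $1/2$, so it cannot agree there with a convex function;
- the slope of $\mathcal W\beta_1$ drops from 3 to 1 at $1/2$, so no convex minorant on the flat can touch it at that point.

Thus $\kappa_F<1/2$.

*Part 3.* Let $\mathcal C\subset E$ be compact and let $\varepsilon>0$. There is $\delta>0$ such that
$$n\ge1/\delta,\qquad \sqrt nV_n\le\delta,\qquad \beta\in\mathcal C,\qquad\|\sqrt ne_n-\beta\|_*\le\delta$$
together imply $\|\sqrt n(\widetilde{\mathbb F}_n-F)-(\Psi_F\beta)\circ F\|\le\varepsilon$. Indeed, a sequence of counterexamples with $\delta\to0$ would have a subsequence along which $\beta$ converges. This would contradict Lemma 5 and the continuity of $\Psi_F$.

The law of $B$ is tight in $E$, so parts 1 and 2 of Lemma 1 give
$$\|\sqrt n(\widetilde{\mathbb F}_n-F)-(\Psi_FB_n)\circ F\|\to0\quad\text{in probability.}$$
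Also $\|\sqrt n(\mathbb F_n-F)-B_n\circ F\|\to0$ in probability, and both convergence statements follow.

If there are no flats, then $\Psi_FB=B$. Otherwise $\mathcal M_F\mathcal WB\ne\mathcal WB$ almost surely, because $\mathcal WB$ is nowhere differentiable in $(0,1)$ and so is convex on no interval. As $\mathcal R$ is injective, $\Psi_FB\ne B$.

*Part 2, upper bound.* Let $R=\sqrt{2\gamma}<2$. We claim that there is $\delta\in(0,1)$, depending only on $\gamma$, such that for every sample
$$t\le\delta,\quad V_n\le\delta t,\quad d_*(e_n/t,R\mathcal K)\le2\delta\quad\Longrightarrow\quad\sup_{F\in\mathcal F_{IOR}}\|\widetilde{\mathbb F}_n-F\|\le t. \tag{8}$$
Otherwise, take counterexamples with $\delta\to0$. By compactness, along a subsequence, $e_n/t$ converges to some $\beta\in R\mathcal K$. The jumps $1/(nt)$ then tend to 0, so $n\to\infty$. Part 2 of Lemma 5, with $b_n=1/t$, gives $1\le R/2$, a contradiction.

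Let $A=\max(1,M/\delta)$ and suppose that $A/\sqrt n\le t\le\delta$. By (8), the probability in (7) is at most
$$P(V_n>\delta t)+P\big(\|\sqrt ne_n-B_n\|_*>\delta\sqrt nt\big)+P\big(d_*(B_n,R\sqrt nt\,\mathcal K)>M\big).$$
Since $nt\ge\sqrt n$, Lemma 1 bounds the first two terms by $C_\gamma/(nt)$. Borell's inequality bounds the third by $e^{-\gamma nt^2}$.

For $t<A/\sqrt n$, (7) holds once $C_\gamma\ge e^{2A^2}$. For $\delta<t<1$, the bound at $t=\delta$ gives a probability of at most $C_\gamma/n\le C_\gamma/(nt)$, after enlarging $C_\gamma$. For $t\ge1$ the probability is zero.

*Part 2, lower bounds.* Take $F$ without flats and $t=x/\sqrt n$. By part 3, the probability in (7) tends to $P(\|B\|>x)\ge e^{-2x^2}$, while $1/(nt)\to0$. Letting $x\to\infty$ excludes $\gamma>2$.

Now let $F=L$, so that $z_k=a_k$ and $1+X_{(k)}=1/(1-U_{(k)})$. By (2), $m_j-m_{n-1}\ge-4\|e_n\|_*$ for $j<n$. By Lemma 1, the identity $\mathbb E(1-U_{(n-1)})=2/(n+1)$ and Markov's inequality, there is an absolute constant $K$ such that the event
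$$\mathcal A=\Big\{1+X_{(n-1)}\ge\frac nK,\quad\min_{j<n}(m_j-m_{n-1})\ge-\frac K{\sqrt n}\Big\}$$
has probability at least $1/2$. This event depends only on $X_{(1)},\dots,X_{(n-1)}$. Given these values, the last spacing $X_{(n)}-X_{(n-1)}$ exceeds $y$ with probability $(1+X_{(n-1)})/(1+X_{(n-1)}+y)$.

Hence, with probability at least $c/(nt)$, the event $\mathcal A$ occurs and the last spacing exceeds $(K+10)n^2t$. Since
$$m_{n-1}-m_n=\frac{X_{(n)}-X_{(n-1)}}{n^2}-\frac1n$$
and $t\ge n^{-1/2}$, we then have $m_j-m_n\ge9t$ for all $j<n$. Therefore $z_n-z_j\ge(1+9t)(1-j/n)$ for all $j<n$. The last, and largest, slope of $(T_n)_{cx}$ is thus at most $1/(1+9t)$. As $X_{(n)}>1$ and $t\le1/4$,
$$\widetilde{\mathbb F}_n(1)\le\frac1{2+9t}<\frac12-t=L(1)-t.\qquad\square$$

Theorem 6 also determines the worst-case risk. Integrating (7) gives an upper bound, while part 3 and the lower bound at $t=1/4$ give matching lower bounds. For every $s>0$,
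$$\sup_{F\in\mathcal F_{IOR}}\mathbb E\|\widetilde{\mathbb F}_n-F\|^s\asymp n^{-\min(s/2,\,1)}\qquad(n\to\infty).$$
So the mean squared error has the parametric order, uniformly over the IOR class. For $s>2$, the effect of a single large observation makes the worst-case risk of larger order than that of $\mathbb F_n$. In particular, no inequality $\|\widetilde{\mathbb F}_n-F\|\le C\|\mathbb F_n-F\|$ can hold throughout the class, although by part 1 the almost sure upper limits do satisfy it with $C=1$.

## 4. Convergence of the OR and PDF estimators

### 4.1. Almost sure rates

Uniform convergence of $\widetilde\lambda_n$ and $\widetilde f_n$ on $[0,x_0]$, as stated in parts 1 and 3 of Theorem 2 of Lando et al. (2022), needs a continuity condition, which also concerns the left endpoint of the support. For example, if $F=L$, then $\widetilde\lambda_n(0+)\le1/(nX_{(1)})$. This is below $\lambda(0+)/2$ with probability $(1+2/n)^{-n}\ge e^{-2}$. Woodroofe and Sun (1993) study the analogous boundary effect for monotone densities.

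The following bound needs no continuity. We set $\ell=0$ on $(-\infty,0]$ and $\ell=\infty$ on $[1,\infty)$. The proof uses the usual comparison of isotonic slopes with chords.

**Theorem 7.** *Let $F\in\mathcal F_{IOR}$. Almost surely, for all large $n$, all $x>0$ and all $h\ge n^{-1}\log^7n$,*
$$\Big(1-C\sqrt{\tfrac{\log n}{nh}}\Big)\,\ell(F(x)-h)\le\widetilde\lambda_n(x)\le\Big(1+C\sqrt{\tfrac{\log n}{nh}}\Big)\,\ell(F(x)+h). \tag{9}$$
*Consequently, the following statements hold almost surely.*

1. *If $0<F(x_0)<1$ and $\lambda$, which vanishes to the left of the support, is continuous at every point of $[0,x_0]$, then $\widetilde\lambda_n\to\lambda$ and $\widetilde f_n\to f$ uniformly on $[0,x_0]$.*
2. *If $\lambda$ is Hölder continuous of order $\alpha\in(0,1]$ near a compact set $S\subset\{0<F<1\}$, then*
$$\sup_S\big(|\widetilde\lambda_n-\lambda|+|\widetilde f_n-f|\big)=O\big((\log n/n)^{\alpha/(2\alpha+1)}\big).$$

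*Proof.* Write $A_n(I)=\int_I\rho_n^2$ and $u=F(x)$. If $x<X_{(n)}$, let $j<l$ be the indices of consecutive vertices of $(T_n)_{cx}$ with $X_{(j)}\le x<X_{(l)}$. All the points $(z_i,i/n)$ lie on or above the line through these vertices. Hence
$$\widetilde\lambda_n(x)\ge\frac{(l-i)/n}{z_l-z_i}\quad(i<l),\qquad\widetilde\lambda_n(x)\le\frac{(i-j)/n}{z_i-z_j}\quad(i>j). \tag{10}$$
For $0<h<u$, let $i$ be the first index with $U_{(i)}>u-h$. The interval $I=(u-h,U_{(l)})$ has length greater than $h$ and contains $l-i$ observations. By (1) and (10), for every sample,
$$\widetilde\lambda_n(x)\ge\ell(u-h)\,\frac{\mathbb U_n(I)}{A_n(I)}, \tag{11}$$
the case $i=l$ being trivial.

Now work on the event in part 3 of Lemma 1. There, $|\rho_n(v)-1|\le C\sqrt{\log n/(n(1-v))}$ whenever $1-v\ge\log n/n$. Apply the Cauchy–Schwarz inequality on the remaining interval. For $h\ge n^{-1}\log^7n$ and every interval $I$ with $|I|\ge h/2$, we obtain
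$$\big|A_n(I)-|I|\big|\le C\sqrt{|I|\log n/n}+2\sqrt{V_n\log n/n}+V_n\le C\sqrt{|I|\log n/n}.$$
Thus both $A_n(I)/|I|$ and $\mathbb U_n(I)/|I|$ differ from 1 by at most $C\sqrt{\log n/(nh)}$. Together with (11), this proves the lower bound in (9), which is trivial if $x\ge X_{(n)}$ or $u\le h$.

For the upper bound, assume $u+h<1$. For large $n$, the interval $[u+h/2,u+h]$ contains some $U_{(i)}$, so $x<X_{(n)}$. With $I=(U_{(j)},U_{(i)}]$, (1) and (10) give $\widetilde\lambda_n(x)\le\ell(u+h)\mathbb U_n(I)/A_n(I)$. Since $|I|\ge h/2$, (9) follows.

In part 1, $\ell$ is continuous at every point of $[0,F(x_0)]$, and we take $h=n^{-1/3}$. In part 2, we take $h=(\log n/n)^{1/(2\alpha+1)}$ and use that $Q$ is locally Lipschitz on $(0,1)$. The claims for $\widetilde f_n=\widetilde\lambda_n(1-\widetilde{\mathbb F}_n)^2$ then follow from part 1 of Theorem 6. $\square$

### 4.2. The minimax rate in $L^1$

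The global accuracy of $\widetilde f_n$ is governed by the location and scale invariant quantity
$$\mathcal V(F)=\mathbb E|\log\lambda(X)-\log\lambda(X')|=2\int_{(0,1)}w(1-w)\,d\log\ell(w),$$
where $X,X'$ are independent with CDF $F$. Since $\log\lambda=\log f-2\log(1-F)$, it is finite exactly when $\mathbb E|\log f(X)|<\infty$. The next result is in the spirit of the bounds of Birgé (1987, 1989) for decreasing densities. It requires neither a bounded support nor a bounded OR.

**Theorem 8.** *For every $F\in\mathcal F_{IOR}$ and every $n$,*
$$\mathbb E\int_0^\infty|\widetilde f_n-f|\le C\Big[\Big(\frac{\mathcal V(F)}n\Big)^{1/3}+\frac1{\sqrt n}\Big]. \tag{12}$$
*If $\lambda$ takes at most $k$ values on $\{0<F<1\}$, the left-hand side is also at most $C\sqrt{k/n}$. Conversely, for $1\le v\le n$, every estimator $\widehat f_n$ satisfies*
$$\sup_{F\in\mathcal F_{IOR}:\ \mathcal V(F)\le v}\mathbb E\int_0^\infty|\widehat f_n-f|\ge c\,(v/n)^{1/3}.$$

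*Proof. Step 1: reduction to the OR.* Put $r(u)=\widetilde\lambda_n(Q(u))/\ell(u)$ and $\sigma=\inf\{u:\rho_n(u)<1/2\}$. Then $\sigma\le U_{(n)}$ and $1-\sigma\le2\|e_n\|$. On $(0,\sigma)$, the function $D(u)=\widetilde{\mathbb F}_n(Q(u))-u$ is absolutely continuous, with
$$D'=r\Big(1-\frac{D}{1-u}\Big)^2-1,\qquad 0\le D(0+)\le\phi_1\le\frac1n .$$
Where $D\le0$, we have $(D')_-\le(1-r)_+$. Where $D>0$, we have $(D')_+\le(r-1)_+$. Moreover, $\int_{\{D>0\}}D'=D_+(\sigma-)-D_+(0+)\ge-1/n$. Therefore
$$\int(f-\widetilde f_n)_+\le1-\sigma+\int_0^\sigma(D')_-\le2\|e_n\|+\frac1n+\int_0^1(1-r)_++\int_0^\sigma(r-1)_+ .$$
A change of variables gives $\int_0^{U_{(n)}}r\rho_n^2\le\phi_n=1$. Hence
$$\frac14\int_0^\sigma(r-1)_+\le\int_0^1\big(1-\min(r,1)\rho_n^2\big)\le\int_0^1(1-r)_++2\int_0^1(1-\rho_n)_+ .$$
Since $\int\widetilde f_n\le1$, we conclude that
$$\frac12\int|\widetilde f_n-f|\le\int(f-\widetilde f_n)_+\le5\int_0^1(1-r)_++8\|e_n\|_*+\frac1n. \tag{13}$$

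*Step 2: a pointwise bound.* We show that, for $0<h<u<1$,
$$\mathbb E(1-r(u))_+\le\log\frac{\ell(u)}{\ell(u-h)}+\frac C{\sqrt{nh}}. \tag{14}$$
We may assume $nh>1$. By (11),
$$(1-r(u))_+\le\log\frac{\ell(u)}{\ell(u-h)}+\sup_I\Big|\frac{\mathbb U_n(I)}{|I|}-1\Big|+\min\Big\{1,\ \sup_I\frac1{|I|}\int_I(\rho_n^2-1)_+\Big\},$$
where $I$ ranges over the intervals $(u-h,w)$ with $u\le w\le1$. The ratio $\mathbb U_n(I)/|I|$ is a reverse martingale in $w$. By Doob's inequality, the second term has mean at most $2/\sqrt{nh}$.

For the third term, let $\delta=1/(n\sqrt{nh})$. Outside an event of probability at most $1/\sqrt{nh}$, the integrand vanishes on $[1-\delta,1)$. Also,
$$\mathbb E(\rho_n^2(w)-1)_+\le\frac2{\sqrt{n(1-w)}}+\frac1{n(1-w)}.$$
The integral of this bound over a subinterval of $[0,1-\delta]$ of length at most $d$ does not exceed $4\sqrt{d/n}+n^{-1}\log(1+d/\delta)$. Group the intervals $I$ according to $2^{j-1}h\le|I|\le2^jh$. The mean of the third term is then at most
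$$\frac1{\sqrt{nh}}+\sum_{j\ge1}\Big(\frac8{\sqrt{2^jnh}}+\frac{2\log(1+2^j(nh)^{3/2})}{2^jnh}\Big)\le\frac C{\sqrt{nh}},$$
which proves (14).

*Step 3: integration.* Take $h=\eta u(1-u)$ with $0<\eta\le1/2$. If $u-h<w\le u$, then $u\le2w$, and so $u-w\le2\eta w(1-w)$. By (14) and Fubini's theorem,
$$\mathbb E\int_0^1(1-r)_+\le\eta\,\mathcal V(F)+\frac C{\sqrt{n\eta}} .$$
If $\mathcal V(F)<\infty$, choose $\eta=\frac12\min\{1,(n\mathcal V(F)^2)^{-1/3}\}$. Then (13) and Lemma 1 give (12).

If $\ell$ takes at most $k$ values, choose instead $h$ equal to half the distance from $u$ to the left endpoint of its flat. The logarithm in (14) vanishes, and a flat of length $d$ contributes at most $C\sqrt{d/n}$. By the Cauchy–Schwarz inequality, the sum is at most $C\sqrt{k/n}$.

*Step 4: the lower bound.* We use the hypercube method of Assouad (1983). For a small absolute constant $c_0\le1/12$, put
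$$\varepsilon=c_0(v/n)^{1/3},\qquad N=\lceil(nv^2)^{1/3}\rceil,\qquad\theta=\frac{1+\varepsilon}{1-\varepsilon}.$$
Starting from 0, take consecutive intervals $S_1,\dots,S_N$, where $S_j$ has length $\theta^{-j}/N$. For $\omega\in\{0,1\}^N$, define an OR as follows:

- if $\omega_j=0$, it equals $\theta^j$ on $S_j$;
- if $\omega_j=1$, it equals $(1-\varepsilon)\theta^j$ on the first half of $S_j$ and $(1+\varepsilon)\theta^j$ on the second;
- to the right of $S_N$, it equals $\theta^{N+1}$.

This function is increasing, so it defines $F_\omega\in\mathcal F_{IOR}$. Moreover, $\mathcal V(F_\omega)\le(N+1)\log\theta\le6N\varepsilon\le v$.

The odds function equals $j/N$ at the right endpoint of $S_j$, whatever $\omega$ is. Hence the PDF on $S_j$ depends only on $\omega_j$, and $S_j$ has probability at most $1/N$. The two odds functions on $S_j$ take values in $[0,1]$ and differ by at most $\varepsilon/(2N)$, with equality at the midpoint. The two CDFs therefore differ there by at least $\varepsilon/(8N)$. This is also a lower bound for the $L^1(S_j)$ distance between the two PDFs.

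The ratio of these PDFs is $1+O(\varepsilon)$. Changing one coordinate of $\omega$ thus gives a $\chi^2$ divergence of at most $C\varepsilon^2/N\le Cc_0^2/n$. For small $c_0$, the laws of the two samples are at total variation distance at most $1/2$. The risk of any estimator on $S_j$, averaged over $\omega$, is then at least $\varepsilon/(32N)$. Summing over $j$ completes the proof. $\square$

## 5. A consequence for testing

Lando et al. (2022) test the IOR hypothesis with the statistics $\mathrm{KT}=\max_kg_k$ and $\mathrm{KS}=\|\widetilde{\mathbb F}_n-\mathbb F_n\|$, both calibrated under $L$. Lemma 2 shows that $\mathrm{KS}\le\mathrm{KT}+1/n$ for every sample.

They assess the type I error of the $\mathrm{KS}$ test under other IOR distributions only by simulation. Part 3 of Theorem 6 gives the limit law of $\sqrt n\,\mathrm{KS}$ under every distribution in the null hypothesis. Under $L$ this limit is almost surely positive and finite, so the critical values are of exact order $n^{-1/2}$. Consequently, the type I error tends to zero for every $F$ whose OR is strictly increasing on $\{0<F<1\}$. We have not determined whether $L$ is least favourable for this statistic.
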